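\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\eps{\epsilon}
\def\lam{\lambda}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\Ca{\mathrm{Cap}}
\def\Risk{\mathrm{Risk}}
\def\Var{\mathrm{Var}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Optimal detection of a bounded bump from an arbitrary
Vapnik--Chervonenkis family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of a nonnegative bump in a Poisson intensity, in
Gaussian white noise, or in Bernoulli data. The baseline is known but
arbitrary, and the bump belongs to any family whose subgraphs form a
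Vapnik--Chervonenkis (VC) class. For count data the relative risk is
bounded, and success probabilities stay away from one. We determine the
detection boundary of every such problem, with its sharp constant. For
clusters with relative risk $r$ in a Poisson process of expected size $n$,
detection becomes possible when $n(r\log r-r+1)$ random points from the
baseline hit every candidate cluster. In finite samples, the smallest
significance level at which a given power is attainable equals the
probability that some candidate is missed, up to a factor $1\pm\eps$ in the
number of points and a constant factor that depends on neither the baseline
nor the sample size.

The boundary is always attained by a penalized scan that is calibrated with
the union bound, and by a condensed average likelihood ratio. Both use an
approximating set made of pairwise intersections of candidates. The boundary
carries over to i.i.d.\ sampling for clusters of baseline probability at
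most $1/2$. For every class of clusters with infinite VC dimension, the
hitting rule fails for some baselines and subfamilies.
\end{abstract}

\section{Introduction and overview of results}\label{intro}

Let $\mu$ be a known finite measure on a space $\cX$, for example a
population at risk. We observe a Poisson process with intensity $(1+f)\mu$
and wish to test
\[
H_0:\ f=0,\qquad H_A:\ f\in\cF,
\]
where $\cF$ is a given family of nonnegative functions. The main example is
the \emph{flat bump} $f=(r-1)1_S$. Here the cluster $S$ comes from a class
$\cS$, and the relative risk $r>1$ may depend on $S$.

Rivera and Walther~(2013) treat intervals on the line. They subtract a
penalty from the square root of the log likelihood ratio and maximize over
an approximating set of intervals, which is sparse enough for the union
bound. They also average likelihood ratios over a similar set. Both
statistics detect an interval of probability $\delta$ once its standardized
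excess passes $\sqrt{2\log(e/\delta)}$ by a diverging amount. They expect
the method to be widely applicable, and Walther~(2010, Section~3) had
surmised that a suitable approximating set typically exists. This raises two
questions. What is the detection boundary for a general class of clusters
and a general baseline? And can a scan with the union bound always reach it?

Sharp constants are known for particular classes, such as intervals, boxes,
discs and thick sets, under baselines that are uniform or otherwise regular.
See D\"umbgen and Spokoiny~(2001), Arias-Castro et al.~(2005, 2011),
Walther~(2010) and Chan and Walther~(2013). In these cases the constant is
found by counting nearly disjoint candidates. For general classes,
Addario-Berry et al.~(2010) give upper bounds in terms of entropy and VC
dimension and lower bounds in terms of overlaps, but these need not match.
Counting can in fact give the wrong constant, because a part of a cluster
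may be easier to detect than the whole, see Section~\ref{examples}.

We answer both questions for every VC family and every baseline. The answer
to the first is given by an experiment that involves no testing. Consider
flat bumps with a common relative risk $r\leq R$ on a class $\cS$ of VC
dimension at most $d$. Let $Q(t)$ be the probability that a Poisson process
with intensity $t(r\log r-r+1)\mu$ leaves some $S\in\cS$ empty. Let
$\alpha^*$ be the smallest level at which some test has power $1/2$ against
all alternatives. We prove that for $0<\eps\leq1/2$
\begin{equation}\label{headline}
e^{-\kappa}\,Q(1+\eps)\ \leq\ \alpha^*\ \leq\ e^{\kappa}\,Q(1-\eps),
\qquad \kappa=C(R)\,d^2/\eps .
\end{equation}
For a single cluster this is a form of Stein's lemma. For a class of
clusters it says that the cost of the search is the same in the testing
problem as in the hitting problem. The general version,
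Theorem~\ref{finite}, allows bumps of different sizes, heights and shapes in
one family, so it also decides which scale-dependent boundaries are
attainable. It holds for white noise and Bernoulli data as well.
Theorem~\ref{asymp} shows that, with the same slack $1\pm\eps$, the minimax
risk tends to $0$ or to $1$ exactly when $Q$ does.

The answer to the second question is yes, provided one may scan over
\emph{intersections of two candidates}. Theorem~\ref{approx} constructs the
approximating set from the measure that minimizes a certain energy, and the
same measure serves as the prior in the lower bound. This proves the
statistical part of Walther's surmise. We do not claim the nearly linear
running time that is available for intervals.

The closest precedent for (\ref{headline}) concerns paths in a tree, a class
of VC dimension one. There the detection threshold (Arias-Castro et
al., 2008; Berger and Peres, 2013) and the percolation threshold (Lyons,
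1990) are both given by the branching number. Lyons~(1992) and
Kahane~(1990) characterize percolation on trees and random covering of the
circle by capacities. Our approximating set is a relative of the covers in
the Kahn--Kalai theorem of Park and Pham~(2024), which are linked to planted
subgraph problems in Mossel et al.~(2023). That theorem was strengthened for
VC classes by Balogh et al.~(2024) and Shangguan~(2026). These results lose
at least a constant factor in the probability that a site is empty. This is
an additive loss for each site, so they give no sharp constant in a
continuum. The device of grouping points by their inclusion probability and
counting traces on each group, which we use in Lemma~\ref{regular}, appears
in the work of Ge et al.~(2026) on sunflowers. Our lower bound uses
Ingster's truncated second moment method, see Butucea and Ingster~(2013).

\section{The hitting problem and the capacity}\label{setting}

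We consider three models. Each comes with a function $k$, which is the
Kullback--Leibler information per unit of baseline, and with a constant $B$.
\begin{description}
\item[Poisson process.] The intensity is $(1+f)\mu$ with $1+f\leq R$. Put
$k(y)=(1+y)\log(1+y)-y$ and $B=2+\log R$.
\item[White noise.] We observe $dY=f\,d\mu+dW$, where $W$ is Gaussian white
noise with variance measure $\mu$. Put $k(y)=y^2/2$ and $B=2$.
\item[Bernoulli data.] At arbitrary sites $x_1,\ldots,x_N$ we observe
independent labels with success probabilities $q(1+f(x_i))$. Here $q$ is
known, $1+f\leq R$ and $q(1+f)\leq1-1/R$. Put $\mu=q\sum_i\delta_{x_i}$ and
$B=2R^2$, and let $qk(y)$ be the Kullback--Leibler divergence of
Bernoulli$(q(1+y))$ from Bernoulli$(q)$.
\end{description}
A bounded measurable $f\geq0$ that satisfies the restrictions of the model
is called \emph{admissible}. We write $\Pr_f$ for the law of the data,
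$L_f=e^{\ell_f}$ for its likelihood ratio with respect to $\Pr_0$, and
\[
K(f)=\E_f\,\ell_f=\int k(f)\,d\mu .
\]
The letter $C$ denotes absolute constants that may change from line to line.

Equip $\Omega=\cX\times(0,\infty)$ with $\nu=\mu\otimes$Lebesgue and let
\[
A_f=\{(x,y):\ 0<y\leq k(f(x))\}.
\]
Then $\nu(A_f)=K(f)$ and $A_f\cap A_{f'}=A_{f\wedge f'}$.

\medskip\noindent
{\bf Standing assumption.} \emph{$\cF$ is a uniformly bounded family of
admissible functions, and $\{A_f:f\in\cF\}$ has VC dimension at most $d$,
where $d\geq1$.}
\medskip

Since $k$ is strictly increasing, this is the usual VC-subgraph condition.
In white noise the size of the uniform bound enters none of our constants.
Flat bumps of arbitrary heights on a class $\cS$ satisfy the condition with
$d=\mathrm{VC}(\cS)+1$: if a set of points of $\Omega$ is shattered, then
after removing a highest point their projections are shattered by $\cS$.

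Let $\Pi_t$ be a Poisson process on $\Omega$ with intensity $t\nu$. Define
\begin{align*}
Q(t)&=\Pr\bigl(\Pi_t\text{ has no point in }A_f\text{ for some }
f\in\cF\bigr),\\
\Ca(t)&=\sup_\pi\Bigl(\iint e^{tK(f\wedge f')}\,d\pi(f)\,d\pi(f')\Bigr)^{-1}.
\end{align*}
The supremum is over finitely supported probability measures on $\cF$. To
avoid questions of measurability, $Q(t)$ is understood as the supremum over
finite subfamilies. Both functions are nonincreasing. For flat bumps with a
common $r$, the function $Q$ is the one in (\ref{headline}).

\begin{Proposition}\label{capQ}
For $t>0$ and $0<\eps\leq1$,
\[
\Ca(t)\leq Q(t)\qquad\text{and}\qquad
Q((1+\eps)t)\leq(2d/\eps)^{Cd}\,\Ca(t).
\]
\end{Proposition}

The first inequality is the classical second moment bound. The variable
$V=\int e^{tK(f)}1(\Pi_t(A_f)=0)\,d\pi(f)$ has mean one, its second moment
is the double integral above, and $\Pr(V>0)\geq1/\E V^2$. The second
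inequality is proved in Section~\ref{proofapprox}.

\section{The penalized scan and the condensed average likelihood ratio}
\label{scan}

An approximating set must be sparse, and it must contain for each
alternative a window that lies almost entirely under the bump. The window
need not resemble the whole bump.

\begin{Theorem}\label{approx}
Let $0<\eps\leq1/2$ and $0<\eta\leq\eps/4$, and put
$\gamma=Cd\log(2d/\eta)$. There is a finite set $\cG$ of functions of the
form $f'\wedge f''$, with $f',f''\in\cF$, that has the following properties.
\begin{enumerate}
\item[(a)] The weights $w_g=e^{-(1-3\eps/4)K(g)}$ satisfy
$w:=\sum_{g\in\cG}w_g\leq e^\gamma\,\Ca(1-\eps)$.
\item[(b)] For every $f\in\cF$ there is a $g\in\cG$ with
$K(f\wedge g)\geq(1-\eta)K(g)-\gamma$.
\end{enumerate}
\end{Theorem}

Take $\eta=\eps/(4B)$. Following Rivera and Walther~(2013), we form the
\emph{penalized scan} and the \emph{condensed average likelihood ratio}
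\[
P=\max_{g\in\cG}\Bigl(\sqrt{2\ell_g^+}-\sqrt{2\log(1/w_g)}\Bigr),
\qquad
A^{cond}=\sum_{g\in\cG}w_gL_g .
\]
Since $\Pr_0(\ell_g\geq x)\leq e^{-x}$, the union bound and Markov's
inequality give
\begin{equation}\label{null}
\Pr_0(P>x)\leq we^{-x^2/2},\qquad\Pr_0(A^{cond}>x)\leq w/x\qquad(x>0).
\end{equation}
For flat bumps each $g$ equals $y1_T$ with $T=S'\cap S''$. In $P$ one may
then replace $\ell_g$ by the usual one-sided log likelihood ratio statistic
of the window $T$, which is maximized over $y$ (Kulldorff, 1997). This can
only increase $P$, and (\ref{null}) remains true by Chernoff's bound.

\begin{Proposition}\label{power}
Let $0<\beta<1$ and $c_\beta=B\gamma+B/(\eps(1-\beta))$. For every
$f\in\cF$, the window $g$ of Theorem~\ref{approx}(b) satisfies
\[
\Pr_f\bigl(\ell_g\geq(1-\eps/2)K(g)-c_\beta\bigr)\geq\beta .
\]
\end{Proposition}

To see this, note that $\ell_g$ is stochastically larger under $f$ than
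under $f\wedge g$. Under $f\wedge g$ its mean is at least
$(1-\eps/4)K(g)-B\gamma$ and its variance is at most $BK(g)$, by
(\ref{moments}) below. Now apply Chebyshev's inequality and
$\sqrt{BK(g)/(1-\beta)}\leq\eps K(g)/4+B/(\eps(1-\beta))$.

\section{Optimality}\label{optimality}

Let $\alpha^*(\beta)$ be the infimum of $\E_0\phi$ over all randomized tests
$\phi$ with $\E_f\phi\geq\beta$ for every $f\in\cF$.

\begin{Theorem}\label{finite}
In each of the three models, for $0<\eps\leq1/2$ and $0<\beta<1$,
\[
e^{-\kappa}Q(1+\eps)\ \leq\ \alpha^*(\beta)\ \leq\
e^{\kappa}\,\Ca(1-\eps)\ \leq\ e^{\kappa}Q(1-\eps),
\qquad\kappa=\frac{Cd^2B^2}{\eps\,\beta(1-\beta)} .
\]
The upper bound is achieved by the test that rejects when
$\ell_g\geq(1-\eps/2)K(g)-c_\beta$ for some $g\in\cG$.
\end{Theorem}

The order $1/\eps$ cannot be improved. For a single bump in white noise we
have $Q(t)=e^{-tK}$ and
$\log\alpha^*(\beta)=-K+\Phi^{-1}(\beta)\sqrt{2K}+O(\log K)$, and one can
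take $\beta>1/2$ and $K=\Phi^{-1}(\beta)^2/(2\eps^2)$.

Next consider a sequence of problems in which $d$ and $R$ are fixed, while
the space, the baseline and the family may depend on $n$. Let
\[
\Risk_n=\inf_\phi\Bigl(\E_0\phi+\sup_{f\in\cF_n}\E_f(1-\phi)\Bigr).
\]

\begin{Theorem}\label{asymp}
In each of the three models, for every fixed $0<\eps\leq1/2$,
\begin{enumerate}
\item[(a)] $Q_n(1-\eps)\to0\ \Longrightarrow\ \Risk_n\to0\
\Longrightarrow\ Q_n(1+\eps)\to0$;
\item[(b)] $Q_n(1+\eps)\to1\ \Longrightarrow\ \Risk_n\to1\
\Longrightarrow\ Q_n(1-\eps)\to1$.
\end{enumerate}
If $Q_n(1-\eps)\to0$, then $P$ and $A^{cond}$ are bounded above in
probability under $H_0$ and tend to infinity in probability, uniformly over
$f\in\cF_n$.
\end{Theorem}

The model enters $Q$ only through $k(f)$. Hence the Poisson problem with
bumps $f$ has the same boundary as the white noise problem with drifts
$\sqrt{2\{(1+f)\log(1+f)-f\}}$, even when the relative risks do not tend to
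one.

If the Poisson baseline is known only up to a factor, then one conditions on
the number of points and arrives at the density model of Rivera and
Walther~(2013). The observations $X_1,\ldots,X_n$ are i.i.d.\ with density
\begin{equation}\label{density}
\frac{1+(r-1)1_S}{1+(r-1)F_0(S)}
\end{equation}
with respect to a known distribution $F_0$. Let $F_n$ be the empirical
measure. For $b>a$ put
$logLR_n(a,b)=nb\log\frac ba+n(1-b)\log\frac{1-b}{1-a}$, and let it be zero
otherwise.

\begin{Theorem}\label{dens}
In the model (\ref{density}) let $(r,S)$ range over a set $\Theta_n$, where
$1<r\leq R$, $F_0(S)\leq1/2$, and the sets $S$ form a class of VC dimension
at most $d$. Here $d$ and $R$ are fixed and $F_0$ may depend on $n$. Compute
$Q_n$ in the Poisson model with $\mu=nF_0$ and $f=(r-1)1_S$, and fix
$0<\eps\leq1/2$.
\begin{enumerate}
\item[(a)] If $Q_n(1-\eps)\to0$, then for large $n$ there are finitely many
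windows $T=S'\cap S''$ and weights with $\sum_Tw_T\leq1$ such that
\[
P_n=\max_T\Bigl(\sqrt{2\,logLR_n(F_0(T),F_n(T))}-\sqrt{2\log(1/w_T)}\Bigr)
\]
tends to infinity in probability, uniformly over $\Theta_n$. Under $H_0$ we
have $\Pr(P_n>x)\leq e^{-x^2/2}$ for $x>0$.
\item[(b)] If $\Risk_n\to0$, then $Q_n(1+\eps)\to0$. If $Q_n(1+\eps)\to1$,
then $\Risk_n\to1$.
\end{enumerate}
\end{Theorem}

The VC condition is the exact range of validity of the hitting rule.

\begin{Proposition}\label{nonVC}
If $\cS$ has infinite VC dimension, then there are Poisson problems with
flat bumps on members of $\cS$ and $r_n\to1$ such that $\Risk_n\to0$,
although $Q_n(t)\to1$ for every $t$.
\end{Proposition}

Indeed, let $\mu$ be counting measure on a shattered set of $2n$ points, and
take the bumps $n^{-1/4}1_S$ with $\mu(S)=n$. The total count detects them,
since its mean increases by $n^{3/4}$. But the hitting process has only
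$O_p(\sqrt n)$ relevant points, so it misses one of the clusters.

The bound on the relative risk cannot be dropped either. For a single
cluster with $r\to\infty$ and $\mu(S)=1/(r\sqrt{\log r})$ we have
$Q(t)\to0$, but with probability tending to one $S$ contains no observation
under either hypothesis.

\section{Examples}\label{examples}

{\bf Intervals.} Let $F_0$ be continuous and consider all intervals of
probability $\delta\to0$, with a common $r\leq R$. Write
$h(r)=r\log r-r+1$ and $\lam=tnh(r)$. By looking at disjoint intervals and
at the gaps of the hitting process one finds
\[
1-(1-e^{-\lam\delta})^{\lfloor1/\delta\rfloor}\leq Q_n(t)
\leq(1+\lam)e^{-\lam\delta}.
\]
So the boundary is $n\delta h(r)=\log(1/\delta)$. To first order, the
condition of Rivera and Walther~(2013) has $(r-1)^2/(2r)$ in place of
$h(r)$. The two agree as $r\to1$. For fixed $r>1$ we have
$h(r)>(r-1)^2/(2r)$, so their condition is then sufficient but not
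necessary.

\medskip\noindent
{\bf A case where counting fails.} Let $\cX$ be the edge set of the complete
graph on $N$ vertices, with the same baseline on each edge. Let the clusters
be the copies of a fixed graph $G$ with $v(G)$ vertices and $e(G)\geq1$
edges, and let $s$ be the information per affected edge. Then $Q(t)$ is the
probability that a random graph with edge probability $e^{-ts}$ contains
$G$. The threshold for this is $N^{-1/m(G)}$, where
$m(G)=\max_{G'\subset G}e(G')/v(G')$ (Bollob\'as, 1981). Hence the detection
boundary is $s=(\log N)/m(G)$. Comparing the information with the logarithm
of the number of candidates would predict $s=v(G)(\log N)/e(G)$. This is too
large whenever $G$ has a denser subgraph.

\medskip\noindent
{\bf A bump with several scales.} On the circle of length one, with
$\mu=n\cdot$Lebesgue, let $\cF$ consist of the translates of an admissible
$f$ that is symmetric, nonincreasing in $|x|$ and zero for $|x|>1/4$. Each
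point of $\Omega$ lies under the translates from one arc, so one can take
$d=4$ for every profile. The kernel in $\Ca$ is continuous, positive
semidefinite and rotation invariant. Therefore the uniform distribution
minimizes the energy, and
\[
\frac1{\Ca(t)}=2\int_0^{1/2}
\exp\Bigl(tn\int_{|x|>z/2}k(f(x))\,dx\Bigr)dz .
\]
Thus detection is governed by an integral of the type that Shepp~(1972)
found for covering the circle with random arcs.

\section{Proofs}\label{proofs}

\subsection{Preliminary results}

{\bf 1.} In each model the centered data $Y$ have mean $f\mu$ under $\Pr_f$,
and $\ell_g=K(g)+\int k'(g)\,(dY-g\,d\mu)$. Hence
\begin{equation}\label{exact}
\E_f\ell_g=K(g)-\int(g-f)k'(g)\,d\mu,\qquad
\Var_f\,\ell_g=\int\frac{k'(g)^2}{k''(f)}\,d\mu .
\end{equation}
Further, $\E_0L_fL_g$ equals $\exp\int fg\,d\mu$ in the first two models and
is at most $\exp(R\int fg\,d\mu)$ in the third. We obtain
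\begin{gather}
\E_f\ell_g\geq K(g)-B\bigl(K(g)-K(f)\bigr),\quad
\Var_f\,\ell_g\leq BK(g)\qquad\text{if }f\leq g,\label{moments}\\
\E_0L_fL_g\leq\exp\Bigl(e^B\int\sqrt{k(f)k(g)}\,d\mu\Bigr)
\qquad\text{for all admissible }f,g.\label{cross}
\end{gather}
For white noise this is immediate. In the Poisson model $k'$ is concave and
nonnegative, so $(z-y)k'(z)\leq2(k(z)-k(y))$ for $y\leq z$. A comparison of
derivatives gives $(1+z)\log^2(1+z)\leq Bk(z)$ and $z^2\leq2Rk(z)$. In the
Bernoulli model $1/R\leq k''\leq R$, which gives $k'(z)\leq Rz$,
$k(z)-k(y)\geq(z^2-y^2)/(2R)$ and $(k')^2\leq2Rk$.

If $f\leq f'$, then the data can be coupled so that every $\ell_g$ is at
least as large under $f'$ as under $f$. We call a test \emph{increasing} if
it is a nondecreasing function of finitely many $\ell_g$. The power of such
a test is nondecreasing in $f$.

\medskip\noindent
{\bf 2.} Haussler~(1995) shows that for any probability measure and
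$0<\delta\leq1$, a class of VC dimension at most $d$ contains at most
$e(d+1)(2e/\delta)^d$ sets whose pairwise symmetric differences have measure
at least $\delta$. In particular:
\begin{quote}
(H) If $\lam$ is a measure and $\lam(H)\leq m$ with $m\geq1$, then the class
splits into at most $(60m)^d$ parts such that
$\lam((A\triangle A')\cap H)\leq1$ for $A,A'$ in the same part.
\end{quote}
The next two lemmas are standard.

\begin{Lemma}\label{maximal}
If $\cC$ is a finite class of subsets of $E_0\subset\cX$ with VC dimension
at most $d$, then
\[
\E_f\max_{E\in\cC}\bigl|\ell_{f1_E}-K(f1_E)\bigr|^2\leq CdB\,K(f1_{E_0}).
\]
\end{Lemma}

\begin{proof}
In white noise this follows from Dudley's entropy bound (van der Vaart and
Wellner, 1996, Section~2.2) and Haussler's bound for the measure $f^2\mu$ on
$E_0$. In the other models subtract an independent copy, which can only
increase the left side. The difference is distributed as
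$\sum_i\sigma_i\xi_i1(x_i\in E)$, with $x_i\in E_0$ and independent signs
$\sigma_i$. Given $(x_i,\xi_i)$, the same argument yields the bound
$Cd\sum_i\xi_i^2$. Finally
$\E\sum_i\xi_i^2=2\Var_f\,\ell_{f1_{E_0}}\leq2BK(f1_{E_0})$.
\end{proof}

\begin{Lemma}\label{net}
Consider a Poisson process whose intensity measure has total mass $m$, and a
finite class of VC dimension at most $d$. The probability that some set in
the class with mass at least $s$ is empty is at most $11(m+1)^{2d}e^{-s}$.
\end{Lemma}

\begin{proof}
We use a large second sample, as in Koml\'os et al.~(1992). We may assume
$0<s\leq m$. Add an independent process with $m+1$ times the intensity. The
median of a Poisson variable exceeds its mean minus one (Choi, 1994). So if
a set of mass at least $s$ is empty, then with probability at least $1/2$ it
receives at least $(m+1)s-1$ new points. Given the superposition, a fixed
trace with that many points consists of new points with probability at most
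$(\frac{m+1}{m+2})^{(m+1)s-1}\leq2e^{1-s}$. By Sauer's lemma the expected
number of traces is at most $\sum_{i\leq d}(m(m+2))^i/i!\leq(m+1)^{2d}$.
\end{proof}

\noindent
{\bf 3.} Let $\lam$ be a measure on $\Omega$. Let $\cA$ be a class of VC
dimension at most $d$ whose members lie in one set of finite measure. For a
finitely supported probability measure $\pi$ on $\cA$ define
\[
I(\pi)=\iint e^{\lam(A\cap A')}\,d\pi\,d\pi,\qquad
p(\omega)=\pi\{A:\omega\in A\},\qquad H_u=\{p\geq e^{-3u}\}.
\]
The kernel $\lam(A\cap A')$ is positive semidefinite, and hence so is its
exponential. Thus the energy $I$ is convex. By Jensen's inequality,
\begin{equation}\label{L2}
\int p^2\,d\lam=\iint\lam(A\cap A')\,d\pi\,d\pi\leq\log I(\pi).
\end{equation}
Put $D=20d$ and fix an integer $u_0\geq\max(1,\log I(\pi))$. We call
$A\in\cA$ \emph{regular} if
\[
\lam(A\cap H_u)\leq Du\qquad\text{for all integers }u\geq u_0 .
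\]
However large a regular set is, its overlap with a set drawn from $\pi$ is
essentially confined to a small region. This is why the sizes of the bumps
do not appear in our constants.

\begin{Lemma}\label{regular}
(a) Every finitely supported probability measure $\rho$ on the irregular
sets has $I(\rho)\geq e^{5u_0}$. Consequently
$\pi(\text{irregular})\leq e^{-2u_0}$.

(b) If $A$ is regular and $u\geq u_0$, then
$\int_{A\setminus H_u}p\,d\lam\leq3Du\,e^{-3u}$.
\end{Lemma}

\begin{proof}
(a) For some $u\geq u_0$ the sets with $\lam(A\cap H_u)>Du$ have
$\rho$-measure at least $2^{-u}$. By (\ref{L2}),
$\lam(H_u)\leq ue^{6u}\leq e^{7u}$. So (H) splits these sets into at most
$e^{12du}$ parts, and two sets in the same part have
$\lam(A\cap A')\geq Du-1$. By the Cauchy--Schwarz inequality,
\[
I(\rho)\geq4^{-u}e^{-12du}e^{20du-1}\geq e^{5u}.
\]
Applied to $\pi$ conditioned on the irregular sets, this gives
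$\pi(\text{irregular})^2e^{5u_0}\leq I(\pi)\leq e^{u_0}$.

(b) On $H_v\setminus H_{v-1}$ we have $p\leq e^{-3(v-1)}$. So the integral
is at most $\sum_{v>u}Dv\,e^{-3(v-1)}\leq3Du\,e^{-3u}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{approx} and Proposition~\ref{capQ}}
\label{proofapprox}

\begin{Lemma}\label{cover}
Let $\cA$ and $\lam$ be as above, $0<\eta\leq1$ and
$\gamma=Cd\log(2d/\eta)$. There is a finite family $\cT$ of intersections of
two members of $\cA$ such that
\[
\sum_{T\in\cT}e^{-(1+\eta)\lam(T)}\leq\frac{e^\gamma}{\inf_\pi I(\pi)},
\]
and every $A\in\cA$ has a $T\in\cT$ with
$\lam(T\setminus A)\leq\eta\lam(T)+\gamma$.
\end{Lemma}

\begin{proof}
By (H) there is a finite subclass that approximates every member of $\cA$
within measure one. At the cost of adding one to $\gamma$ we may therefore
assume that $\cA$ is finite. Let $\pi$ minimize the energy and write
$I=I(\pi)\geq1$. The first order conditions give
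\begin{equation}\label{equilibrium}
\int e^{\lam(A\cap A')}\,d\pi(A')\geq I\ \text{ for all }A\in\cA,
\text{ with equality on the support of }\pi .
\end{equation}
Take $u_0=\lfloor\log I\rfloor+1$, and for $j\geq1$ put
$a_j=D+6+\log\bigl(2j^2(60Dj)^d\bigr)$.

\emph{Step 1: every regular set has a level.} Let $A$ be regular. There is
an integer $j\geq u_0$ with
\begin{equation}\label{level}
\pi\{A':\lam(A\cap A')>j-3\}\geq2Ie^{-j}/j^2 .
\end{equation}
Otherwise, splitting according to $j-3<\lam(A\cap A')\leq j-2$ would bound
the integral in (\ref{equilibrium}) by
$e^{u_0-3}+\sum_j2Ie^{-2}/j^2\leq5e^{-2}I<I$. Fix such a $j$ and call it the
level of $A$.

\emph{Step 2: a part of $A$ that many sets share.} By
Lemma~\ref{regular}(b) and Markov's inequality, the sets $A'$ with
$\lam((A\cap A')\setminus H_j)>D$ have $\pi$-measure at most
$3je^{-3j}\leq Ie^{-j}/j^2$. Remove them from the sets in (\ref{level}). The
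remaining sets have $\pi$-measure at least $Ie^{-j}/j^2$ and satisfy
$\lam(A'\cap A\cap H_j)\geq j-3-D$. Since $\lam(A\cap H_j)\leq Dj$, we can
apply (H) on $A\cap H_j$ and select the heaviest part. This gives a family
$\cC(A)$ in the support of $\pi$ such that
\begin{equation}\label{cluster}
\begin{gathered}
\pi(\cC(A))\geq2Ie^{-j-a_j},\\
\lam(A\cap A_1'\cap A_2'\cap A_3'\cap A_4')\geq j-a_j
\quad\text{for all }A_1',\ldots,A_4'\in\cC(A).
\end{gathered}
\end{equation}

\emph{Step 3: this part is nearly an intersection of two sets.} Let
$\cD(A)$ be the set of pairs $(A',A'')\in\cC(A)^2$ with
$\lam(A'\cap A'')\leq j+a_j$. For fixed $A'\in\cC(A)$, the equality in
(\ref{equilibrium}) shows that the sets $A''$ violating this inequality have
$\pi$-measure at most $Ie^{-j-a_j}$. Hence
$(\pi\otimes\pi)(\cD(A))\geq I^2e^{-2j-2a_j}$, and (\ref{cluster}) gives
\begin{equation}\label{share}
\iint_{\cD(A)}e^{\lam(A'\cap A'')}\,d\pi\,d\pi\geq I^2e^{-j-3a_j}.
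\end{equation}

\emph{Step 4: selection of the windows.} Among the regular sets of level $j$
choose a maximal collection $A_1,\ldots,A_m$ for which the $\cD(A_i)$ are
disjoint. The total energy is $I$, so (\ref{share}) implies
$m\leq e^{j+3a_j}/I$. Let $T_i$ be the intersection of one pair from
$\cD(A_i)$. Then $\lam(T_i)\geq j-a_j$.

Let $A$ be any regular set of level $j$. By maximality $\cD(A)$ shares a
pair with some $\cD(A_i)$. Let $U$ be the intersection of that pair. Both
$U$ and $T_i$ have measure at most $j+a_j$. Using (\ref{cluster}) for $A$
gives $\lam(U\cap A)\geq j-a_j$, and using it for $A_i$ gives
$\lam(T_i\cap U)\geq j-a_j$. Therefore
\[
\lam(T_i\setminus A)\leq\lam(T_i\setminus U)+\lam(U\setminus A)\leq4a_j .
\]
Now $a_j\leq\eta j/10+\gamma_0$ with $\gamma_0=Cd\log(2d/\eta)$. Together
with $j\leq\lam(T_i)+a_j$ this yields $4a_j\leq\eta\lam(T_i)+5\gamma_0$. The
windows of all levels satisfy
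\[
\sum e^{-(1+\eta)\lam(T_i)}\leq\frac1I\sum_{j\geq1}e^{5a_j-\eta j}
\leq\frac{2e^{5\gamma_0}}{\eta I}.
\]

\emph{Step 5: the irregular sets.} By Lemma~\ref{regular}(a) they form a
proper subclass whose minimal energy is at least $e^{5u_0}\geq e^4I$. Repeat
the construction on this subclass, and continue until no set is left. The
bounds on the sums decrease geometrically, which proves the lemma.
\end{proof}

Theorem~\ref{approx} is Lemma~\ref{cover} for $\cA=\{A_f:f\in\cF\}$ and
$\lam=(1-\eps)\nu$, with $\gamma$ doubled. Indeed
$(1+\eta)(1-\eps)\leq1-3\eps/4$ and
$\nu(A_g\setminus A_f)=K(g)-K(f\wedge g)$.

For Proposition~\ref{capQ} we may take $\cF$ finite. Apply Lemma~\ref{cover}
with $\lam=t\nu$ and $\eta=\eps/8$. If $\Pi_{(1+\eps)t}$ misses $A_f$, then
it misses the trace of $A_f$ on its window $T$. The intensity measure of
this trace is at least $(1+3\eps/4)\lam(T)-2\gamma$. By Lemma~\ref{net}, the
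probability that such a trace on a given $T$ is empty is at most
\[
11\,(2\lam(T)+1)^{2d}\,e^{2\gamma-(1+3\eps/4)\lam(T)}
\leq(2d/\eps)^{Cd}\,e^{-(1+\eta)\lam(T)} .
\]
Summing over $T$ completes the proof. \hfill$\Box$

\subsection{Proof of Theorem~\ref{finite}}

By Proposition~\ref{power} the stated test has power at least $\beta$. Its
level is at most $e^{c_\beta}w\leq e^{c_\beta+\gamma}\Ca(1-\eps)$, and
$c_\beta+\gamma\leq\kappa$. This proves the upper bound.

For the lower bound we identify $f$ with $A_f$ and use regularity with
respect to $\lam=\nu$. Let $\pi_0$ be the restriction of $\pi$ to the
regular bumps, without renormalization. Write $\varphi_f=\sqrt{k(f)}$, and
let $\|\cdot\|$ be the norm of $L^2(\mu)$.

\begin{Lemma}\label{trunc}
Let $0<\eps\leq1$ and $0<\delta<1$. Let $\pi$ be finitely supported on $\cF$
with $\iint e^{(1+\eps)K(f\wedge f')}d\pi\,d\pi\leq e^{u_0}$, where
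$u_0\geq1$ is an integer. For the regular $f$ in the support of $\pi$ there
are events $G_f$ with $\Pr_f(G_f^c)\leq\delta$ such that, for every set
$\cB$ of pairs,
\begin{equation}\label{second}
\iint_{\cB}\E_0\bigl(L_f1_{G_f}L_{f'}1_{G_{f'}}\bigr)\,d\pi_0\,d\pi_0
\leq\exp\Bigl(u_0+\frac{Cd^2B}{\eps\delta}\Bigr)\,
(\pi_0\otimes\pi_0)(\cB)^{\eps/4}.
\end{equation}
Moreover, for all integers $u\geq u_0$,
\begin{equation}\label{mean}
\Bigl\|\int\varphi_f\,d\pi_0(f)\Bigr\|\leq C\sqrt d\,e^{-u}+\nu(H_u)^{1/2}.
\end{equation}
\end{Lemma}

\begin{proof}
All bumps below are regular and lie in the support of $\pi$. Let
\[
E_u(f)=\{x:\ f(x)>0,\ (x,k(f(x)))\in H_u\}.
\]
These sets increase with $u$ and equal $\{f>0\}$ for large $u$. The function
$p(x,y)$ is nonincreasing in $y$. This has three consequences:
\begin{enumerate}
\item[(i)] $\int_{E_u(f)}k(f)\,d\mu\leq\nu(A_f\cap H_u)\leq Du$ for
$u\geq u_0$.
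\item[(ii)] If $0<f(x)\leq f'(x)$ and $x\in E_u(f')$, then $x\in E_u(f)$.
\item[(iii)] For each $x$, $\pi\{f:f(x)>0,\ x\notin E_u(f)\}\leq e^{-3u}$.
\end{enumerate}
For (iii), note that this measure is at most $p(x,k(f(x)))$ for the member
$f$ with the smallest value at $x$.

\emph{The part that is not truncated.} Put
$m_u=\int\varphi_f1_{E_u(f)^c}\,d\pi_0(f)$. By the Cauchy--Schwarz
inequality in $f$, together with (iii) and (i),
\[
\Bigl\|\int\varphi_f1_{E_v(f)\setminus E_{v-1}(f)}\,d\pi_0(f)\Bigr\|^2
\leq e^{-3(v-1)}Dv .
\]
Summing the square roots over $v>u$ gives $\|m_u\|\leq C\sqrt d\,e^{-u}$.
With (i) this proves (\ref{mean}). Next define
\[
J_u(f,f')=e^B\int_{E_u(f)^c\cap E_u(f')^c}\varphi_f\varphi_{f'}\,d\mu ,
\]
so that $\iint J_u\,d\pi_0\,d\pi_0=e^B\|m_u\|^2\leq Cde^{B-2u}$. Let
$\mathcal U=\{u_0,2u_0,4u_0,\ldots\}$, and let $u(f,f')$ be the smallest
$u\in\mathcal U$ with $J_u(f,f')\leq1$. If $u(f,f')=2u$ with
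$u\in\mathcal U$, then $J_u>1$. Hence
\begin{equation}\label{depth}
\iint e^{u(f,f')/2}\,d\pi_0\,d\pi_0
\leq e^{u_0/2}+\sum_{u\in\mathcal U}e^{u}\,Cde^{B-2u}\leq Cde^{B+u_0/2}.
\end{equation}

\emph{The truncation.} Let $Z_u(f)$ be the maximum of
$|\ell_{f1_E}-K(f1_E)|$ over the sets $E=E_u(f)\cap\{f\leq f'\}$ and
$E=E_u(f)\cap\{f<f'\}$, as $f'$ varies. Each of these two classes has VC
dimension at most $d$. Indeed $f(x)\leq f'(x)$ means
$(x,k(f(x)))\in A_{f'}$, and for the strict inequality one raises the
finitely many points of a shattered set slightly. So Lemma~\ref{maximal} and
(i) give $\E_fZ_u(f)^2\leq Cd^2Bu$. Let
\[
G_f=\{Z_u(f)\leq z+\eps u/16\ \text{ for all }u\in\mathcal U\}.
\]
Since $\mathcal U$ is a geometric sequence,
\[
\Pr_f(G_f^c)\leq\sum_{u\in\mathcal U}\frac{Cd^2Bu}{(z+\eps u/16)^2}
\leq\frac{Cd^2B}{\eps z},
\]
and this equals $\delta$ for $z=Cd^2B/(\eps\delta)$.

\emph{The second moment.} Fix a pair and let $u=u(f,f')$. Put
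$E=E_u(f)\cap\{f\leq f'\}$ and $E'=E_u(f')\cap\{f'<f\}$. Thus at each point
we truncate only the smaller of the two bumps. On $G_f\cap G_{f'}$,
\[
\ell_{f1_E}+\ell_{f'1_{E'}}\leq K(f\wedge f')+2z+\eps u/8 .
\]
By (ii), a point outside $E\cup E'$ at which $ff'>0$ lies in neither
$E_u(f)$ nor $E_u(f')$. So (\ref{cross}) gives
$\E_0(L_{f1_{E^c}}L_{f'1_{(E')^c}})\leq e^{J_u(f,f')}\leq e$. Since
$L_f=L_{f1_E}L_{f1_{E^c}}$, and likewise for $f'$, we obtain
\[
\E_0\bigl(L_f1_{G_f}L_{f'}1_{G_{f'}}\bigr)
\leq e^{2z+1}\,e^{K(f\wedge f')}\,e^{\eps u(f,f')/8}.
\]
Integrate over $\cB$. Apply H\"older's inequality to the last two factors
and to $1_\cB$, with exponents $1+\eps$, $2(1+\eps)/\eps$ and
$2(1+\eps)/\eps$. The hypothesis and (\ref{depth}) then give (\ref{second}).
\end{proof}

Let $\pi$ be finitely supported and put
$I=\iint e^{(1+\eps/3)K(f\wedge f')}d\pi\,d\pi$. Apply Lemma~\ref{trunc}
with $\eps/3$, $\delta=\beta/2$ and $u_0=\lfloor\log I\rfloor+1$, and set
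\begin{equation}\label{Lbar}
\bar L=\int L_f1_{G_f}\,d\pi_0(f).
\end{equation}
If $\phi$ has power at least $\beta$ on $\cF$, then Lemma~\ref{regular}(a)
and the Cauchy--Schwarz inequality give
\[
(1-e^{-2})\beta/2\leq\E_0(\phi\bar L)\leq(\E_0\phi)^{1/2}(\E_0\bar L^2)^{1/2}.
\]
By (\ref{second}), $\E_0\phi\geq\exp(-Cd^2B/(\eps\beta))/I$. Taking the
supremum over $\pi$ replaces $1/I$ by $\Ca(1+\eps/3)$. The lower bound now
follows from Proposition~\ref{capQ}, since $(1+\eps/3)^2\leq1+\eps$.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{asymp}}

If $Q_n(1-\eps)\to0$, then $w\to0$ and hence $\min_{g\in\cG}K(g)\to\infty$.
On the event in Proposition~\ref{power} we have
$\log A^{cond}\geq\eps K(g)/4-c_\beta$ and, for large $n$,
\[
P\geq\sqrt{(2-\eps)K(g)-2c_\beta}-\sqrt{(2-3\eps/2)K(g)} .
\]
Both bounds tend to infinity, and $\beta<1$ is arbitrary. With (\ref{null})
this proves the claims about $P$ and $A^{cond}$, and it shows that
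$\Risk_n\to0$. Conversely, $\Risk_n\to0$ implies $\alpha_n^*(1/2)\to0$, and
then $Q_n(1+\eps)\to0$ by Theorem~\ref{finite}. This proves (a).

For (b) we need priors under which two bumps are nearly disjoint. For
admissible $b$ and $a>0$ let
$\cF_n(b,a)=\{f\in\cF_n:K(f\wedge b)\leq a\}$. An empty family has capacity
zero.

\begin{Lemma}\label{diffuse}
Fix $t>0$ and $0<c<1$. Suppose that for every $a>0$ and all admissible $b_n$
with $\sup_nK(b_n)<\infty$, the family $\cF_n(b_n,a)$ has $\Ca(t)>c$ for
large $n$. Then for large $n$ there are finitely supported $\pi_n$ on
$\cF_n$ with
\[
\iint e^{tK(f\wedge f')}\,d\pi_n\,d\pi_n\leq2/c\qquad\text{and}\qquad
\iint K(f\wedge f')\,d\pi_n\,d\pi_n\to0 .
\]
\end{Lemma}

\begin{proof}
Take $\lam=t\nu$ and $M=\log(2/c)$. The set of $\pi$ with $I(\pi)\leq2/c$ is
convex, and it is nonempty for large $n$ (take $b_n=0$). Let $s_n$ be the
infimum of $\int p^2d\lam$ over this set, and choose $\pi$ in it with
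$\int p^2d\lam\leq s_n+1/n$. By (\ref{L2}) it suffices to show $s_n\to0$.

For $0<a<1$ we have $\{p\geq a\}=A_b$, where $b(x)$ is an upper $a$-quantile
of $f(x)$ under $\pi$. This $b$ is admissible and $K(b)\leq M/(ta^2)$. So
for large $n$ there is a $\tilde\pi$ on $\cF_n(b,a)$ with
$I(\tilde\pi)\leq1/c$. Let $\pi'$ be $\tilde\pi$ conditioned on its regular
sets, with $u_0=\lfloor\log(1/c)\rfloor+1$. By Lemma~\ref{regular} we have
$I(\pi')\leq2/c$ and $p'\leq2\tilde p$, and for $v\geq u_0$
\[
\int_{\tilde H_v}p'\,d\lam\leq Dv,\qquad
\int_{\tilde H_v^c}(p')^2\,d\lam\leq2\int_{\tilde H_v^c}p'\tilde p\,d\lam
\leq6Dve^{-3v}.
\]
Splitting $\Omega$ into $A_b$, $\tilde H_v\setminus A_b$ and the rest gives
\[
\int pp'\,d\lam\leq ta+aDv+(6MDve^{-3v})^{1/2}.
\]
Given $0<\theta<1$, choose first $v$ and then $a$ so that this is at most
$\theta$. The mixture $(1-\theta)\pi+\theta\pi'$ shows that
$s_n\leq(1-\theta)(s_n+1/n)+(2+M)\theta^2$ for large $n$. Hence
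$\limsup s_n\leq(2+M)\theta$, and $\theta$ is arbitrary.
\end{proof}

\emph{Suppose that $Q_n(1+\eps)\to1$.} Passing to subfamilies, we may assume
that each $\cF_n$ is finite. We check the hypothesis of Lemma~\ref{diffuse}
with $t=1+\eps/3$. Let $K(b_n)\leq M$. Add to $\Pi=\Pi_{1+\eps}$ an
independent Poisson process $\Pi'$ with intensity $j\nu$ on $A_{b_n}$. By
Lemma~\ref{net} we can fix $j=j(a,M,d)$ so that, with probability at least
$1/2$, $\Pi'$ hits every $A_f$ with $K(f\wedge b_n)>a$. The likelihood ratio
of $\Pi+\Pi'$ with respect to $\Pi$ has second moment at most $e^{j^2M}$. So
$\Pi+\Pi'$ hits all $A_f$ with probability at most
$\{e^{j^2M}(1-Q_n(1+\eps))\}^{1/2}\to0$. Thus for large $n$, $\Pi$ misses a
member of $\cF_n(b_n,a)$ with probability at least $1/3$.
Proposition~\ref{capQ} now gives the hypothesis, with a $c$ that depends
only on $d$ and $\eps$.

Take $\pi_n$ from Lemma~\ref{diffuse}. Fix $0<\delta<1$ and an integer
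$u_0\geq\log(2/c)$ with $e^{-2u_0}\leq\delta$. Apply Lemma~\ref{trunc} with
$\eps/3$ and define $\bar L$ by (\ref{Lbar}). Then
$\E_0\bar L\geq1-2\delta$. For fixed $u$ we have
$\nu(H_u)\leq e^{6u}\int p^2d\nu\to0$. So (\ref{mean}) shows that
$\|\int\varphi_f\,d\pi_0\|\to0$. By Markov's inequality, the set $\cB$ of
pairs with $e^B\int\varphi_f\varphi_{f'}\,d\mu>\delta$ therefore has
$(\pi_0\otimes\pi_0)(\cB)\to0$. Using (\ref{second}) on $\cB$ and
(\ref{cross}) on its complement gives $\E_0\bar L^2\leq e^\delta+o(1)$.
Hence every test satisfies
\[
\inf_f\E_f\phi\leq\E_0(\phi\bar L)+2\delta
\leq\E_0\phi+\bigl(e^\delta-1+4\delta+o(1)\bigr)^{1/2}+2\delta .
\]
Since $\delta$ is arbitrary, $\Risk_n\to1$.

\emph{Suppose that $\Risk_n\to1$.} We check the hypothesis of
Lemma~\ref{diffuse} with $t=1-\eps/2$ and $c=e^{-\kappa}/4$, where $\kappa$
is the constant of Theorem~\ref{finite} for $\eps/2$ and $\beta=1/2$. Let
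$b=b_n$ with $K(b)\leq M$, and let $f\notin\cF_n(b,a)$. By (\ref{exact}) and
the convexity of $k$,
\[
\E_{f\wedge b}\,\ell_b-\E_0\ell_b=\int(f\wedge b)k'(b)\,d\mu
\geq K(f\wedge b)>a .
\]
By (\ref{exact}) and (\ref{moments}), the second moment of $\ell_b$ is
bounded in terms of $B$ and $M$ under both laws. Clip $\ell_b$ to a
sufficiently large fixed interval and rescale it to $[0,1]$. This gives an
increasing test whose power against all such $f$ exceeds its level by a
fixed positive amount.

Suppose that $\cF_n(b_n,a)$ had $\Ca(t)\leq c$ along a subsequence. The test
of Theorem~\ref{finite} for this family is also increasing, and its power on
the family would exceed its level by $1/4$. The power of an increasing test
is never below its level. So the average of the two tests would contradict
$\Risk_n\to1$.

Thus Lemma~\ref{diffuse} applies. Under $\pi_n\otimes\pi_n$ the variables
$e^{(1-\eps)K(f\wedge f')}$ tend to one in probability, and they are
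uniformly integrable because $1-\eps<t$. Hence
$Q_n(1-\eps)\geq\Ca_n(1-\eps)\to1$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{dens}}

(b) A Poisson process with intensity $(1+\eps/3)(1+f)\mu$ has at least $n$
points with probability tending to one, uniformly in $f\geq0$. A random
selection of $n$ of them is a sample from (\ref{density}). So the risk in
the density model is at least the risk in this Poisson model, minus $o(1)$.
Both claims follow from Theorem~\ref{asymp}, since
$(1+\eps/3)^2\leq1+\eps$.

(a) Put $\eta=\eps/(8(R+3))$ and apply Theorem~\ref{approx} with $\eta/2$.
This gives windows $g=y1_T$ whose total weight tends to zero, so
$\min_gK(g)\to\infty$. Give $T$ the weight $w_g$. Next add a maximal
$\eta/4$-separated subset, with respect to $F_0$, of the clusters with
$F_0(S)>\eta$. By Haussler's bound it has bounded size. Give its members
equal weights with sum $1/2$. For large $n$ all weights sum to at most one.
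The bound under $H_0$ follows as in (\ref{null}) from the
Chernoff--Hoeffding inequality $\Pr_0(logLR_n>x)\leq e^{-x}$, see Rivera and
Walther~(2013, Section~2).

First let $F_0(S)\leq\eta$. For large $n$ there is a window $g=y1_T$ with
$K(f\wedge g)\geq(1-\eta)K(g)$. With $\rho=F_0(S\cap T)/F_0(T)$ this reads
$\rho\,k(\min(r-1,y))\geq(1-\eta)k(y)$. Hence $\rho\geq1-\eta$ and, by the
convexity of $k$, $r-1\geq(1-\eta)y$. The count $nF_n(T)$ is binomial with
mean $(1+x)\mu(T)$, where
\[
x=\frac{(r-1)(\rho-F_0(S))}{1+(r-1)F_0(S)}\geq y':=(1-\eps/8)y .
\]
The inequality $(1-b)\log\frac{1-b}{1-a}\geq a-b$ shows that
\[
logLR_n(F_0(T),F_n(T))\geq nF_n(T)\log(1+y)-y\mu(T).
\]
The right side is stochastically smallest when $x=y'$. Its variance is then
at most $BK(g)$. Its mean is
$\mu(T)\{k(y)-(y-y')k'(y)\}\geq(1-\eps/4)K(g)$, because $yk'(y)\leq2k(y)$.
Since $\log(1/w_g)=(1-3\eps/4)K(g)$ and $K(g)\to\infty$, we get
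$P_n\to\infty$ in probability, uniformly.

Now let $F_0(S)>\eta$. Since $Q_n(1-\eps)\geq e^{-K(f)}$ and
$K(f)\leq n(r-1)^2$, we have $\sqrt n(r-1)\to\infty$ uniformly. One of the
added windows has $F_0(S\triangle T)\leq\eta/4$, and its penalty is bounded.
Its excess probability is
\[
\frac{(r-1)\{F_0(S\cap T)-F_0(S)F_0(T)\}}{1+(r-1)F_0(S)}
\geq\frac{(r-1)\eta}{4R},
\]
because the term in braces is at least
$F_0(S)(1-F_0(S))-F_0(S\triangle T)$. Thus
$\sqrt n(F_n(T)-F_0(T))\to\infty$ in probability, uniformly. Pinsker's
inequality $logLR_n(a,b)\geq2n(b-a)_+^2$ completes the proof. \hfill$\Box$

\subsection*{References}

\begin{description}
\item[]{\sc Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G.}
(2010). On combinatorial testing problems. {\sl Ann. Statist. \textbf{38}},
3063--3092.
\item[]{\sc Arias-Castro, E., Cand\`es, E.J. and Durand, A.} (2011).
Detection of an anomalous cluster in a network.
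{\sl Ann. Statist. \textbf{39}}, 278--304.
\item[]{\sc Arias-Castro, E., Cand\`es, E.J., Helgason, H. and Zeitouni, O.}
(2008). Searching for a trail of evidence in a maze.
{\sl Ann. Statist. \textbf{36}}, 1726--1757.
\item[]{\sc Arias-Castro, E., Donoho, D.L. and Huo, X.} (2005). Near-optimal
detection of geometric objects by fast multiscale methods.
{\sl IEEE Trans. Inform. Theory \textbf{51}}, 2402--2425.
\item[]{\sc Balogh, J., Bernshteyn, A., Delcourt, M., Ferber, A. and
Pham, H.T.} (2024). Sunflowers in set systems with small VC-dimension.
arXiv:2408.04165.
\item[]{\sc Berger, N. and Peres, Y.} (2013). Detecting the trail of a
random walker in a random scenery. {\sl Electron. J. Probab. \textbf{18}},
no.~87.
\item[]{\sc Bollob\'as, B.} (1981). Threshold functions for small subgraphs.
{\sl Math. Proc. Cambridge Philos. Soc. \textbf{90}}, 197--206.
\item[]{\sc Butucea, C. and Ingster, Yu.I.} (2013). Detection of a sparse
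submatrix of a high-dimensional noisy matrix. {\sl Bernoulli \textbf{19}},
2652--2688.
\item[]{\sc Chan, H.P. and Walther, G.} (2013). Detection with the scan and
the average likelihood ratio. {\sl Statist. Sinica \textbf{23}}, 409--428.
\item[]{\sc Choi, K.P.} (1994). On the medians of gamma distributions and an
equation of Ramanujan. {\sl Proc. Amer. Math. Soc. \textbf{121}}, 245--251.
\item[]{\sc D\"umbgen, L. and Spokoiny, V.G.} (2001). Multiscale testing of
qualitative hypotheses. {\sl Ann. Statist. \textbf{29}}, 124--152.
\item[]{\sc Ge, G., Wang, J., Xu, Z. and Zhao, X.} (2026). Bounded
VC-dimension implies the Erd\H{o}s--Rado sunflower conjecture.
arXiv:2609.18995.
\item[]{\sc Haussler, D.} (1995). Sphere packing numbers for subsets of the
Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
{\sl J. Combin. Theory Ser. A \textbf{69}}, 217--232.
\item[]{\sc Kahane, J.-P.} (1990). Recouvrements al\'eatoires et th\'eorie
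du potentiel. {\sl Colloq. Math. \textbf{60/61}}, 387--411.
\item[]{\sc Koml\'os, J., Pach, J. and Woeginger, G.} (1992). Almost tight
bounds for $\eps$-nets. {\sl Discrete Comput. Geom. \textbf{7}}, 163--173.
\item[]{\sc Kulldorff, M.} (1997). A spatial scan statistic.
{\sl Comm. Statist. Theory Methods \textbf{26}}, 1481--1496.
\item[]{\sc Lyons, R.} (1990). Random walks and percolation on trees.
{\sl Ann. Probab. \textbf{18}}, 931--958.
\item[]{\sc Lyons, R.} (1992). Random walks, capacity and percolation on
trees. {\sl Ann. Probab. \textbf{20}}, 2043--2088.
\item[]{\sc Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N. and Zadik, I.}
(2023). Sharp thresholds in inference of planted subgraphs.
{\sl Proc. 36th Conference on Learning Theory}.
\item[]{\sc Park, J. and Pham, H.T.} (2024). A proof of the Kahn--Kalai
conjecture. {\sl J. Amer. Math. Soc. \textbf{37}}, 235--243.
\item[]{\sc Rivera, C. and Walther, G.} (2013). Optimal detection of a jump
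in the intensity of a Poisson process or in a density with likelihood ratio
statistics. {\sl Scand. J. Statist. \textbf{40}}, 752--769.
\item[]{\sc Shangguan, C.} (2026). Thresholds and spread in set systems of
bounded VC-dimension. arXiv:2609.30263.
\item[]{\sc Shepp, L.A.} (1972). Covering the circle with random arcs.
{\sl Israel J. Math. \textbf{11}}, 328--345.
\item[]{\sc van der Vaart, A.W. and Wellner, J.A.} (1996).
{\sl Weak Convergence and Empirical Processes.} Springer, New York.
\item[]{\sc Walther, G.} (2010). Optimal and fast detection of spatial
clusters with scan statistics. {\sl Ann. Statist. \textbf{38}}, 1010--1033.
\end{description}

\end{document}
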